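# Lower bounds on the number of function evaluations for sparse nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether sparsity reduces the number of function evaluations needed to solve a Lipschitz continuous, strongly monotone system with condition number $\kappa$. Suppose that each equation contains at most $s$ unknowns, in a known symmetric pattern. An affine system of this kind is determined by $s^2$ evaluations. For nonlinear, possibly nonsmooth systems and every fixed $s\ge4$, we prove that a deterministic method needs $\kappa^{1-2/s}$ evaluations in the worst case, up to logarithmic factors, to reduce the error or the residual by the factor $\kappa$. Randomized methods need $\Omega(\kappa^{1-\delta})$ evaluations when $0<\delta<1$ and $s\ge400/\delta^2$. The hard systems have dimension polynomial in $\kappa$, and the methods may use arbitrary search directions, memory and arithmetic. Thus the exponent 1 of the extragradient method cannot be lowered uniformly over systems of bounded sparsity.

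**Mathematics Subject Classification** 65H10 · 90C56 · 90C60 · 47H05

## 1 Introduction

We study the cost of approximating the solution $x^*$ of

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where, for some $0<\mu\le L$ and all $x,y\in\mathbb R^n$,

$$(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|. \tag{1.2}$$

The condition number is $\kappa=L/\mu$. The starting point is $0$, and $R$ denotes a known bound on $\|x^*\|$.

Many methods for (1.1) use only values of $F$. The hyperplane projection scheme of Solodov and Svaiter [14] has been combined with three-term conjugate gradient directions by Ahookhosh et al. [1] and by Koorapetse and Kaelo [9]. The extragradient method reduces the error to $\varepsilon R$ in $O(\kappa\log(1/\varepsilon))$ evaluations [15]. Its anchored version reaches a residual $O(LR/T)$ after $T$ evaluations, even without strong monotonicity [16].

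The large systems to which such methods are applied are often sparse. For example, all five test problems in [9] have diagonal or tridiagonal Jacobians. We call $F$ *$s$-sparse* if there is a graph on $\{1,\dots,n\}$, of maximum degree at most $s-1$, such that $F_i$ depends only on $x_i$ and on the unknowns adjacent to $i$.

Sparsity can save a great many evaluations. The column grouping of Curtis, Powell and Reid [4] recovers an affine $s$-sparse map from at most $s^2$ values, whatever $n$ and $\kappa$ are. Sparse and partitioned quasi-Newton updates [7,13] seek a similar gain for nonlinear maps. It is natural to ask how much of this gain can be guaranteed globally.

The standard lower bounds do not answer this question. Those in [10,17] use affine maps, which are hard for unrestricted methods only when they are dense. The nonlinear construction of Jang and Ryu [8] hides its chain along directions chosen in response to the queries, and so has no fixed sparse pattern. For sums of convex functions of few variables, Dong et al. [5] bound from below the total number of evaluations of individual terms. For terms of bounded size, their bound amounts to only order $\log(1/\varepsilon)$ evaluations of the whole sum.

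We construct sparse systems, with a fixed and known pattern, that are hard for all methods. To reduce the error or the residual by the factor $\kappa$, in the worst case:

- a deterministic method needs $\Omega(\kappa^{1-2/s}/\log^3\kappa)$ evaluations for each fixed $s\ge4$;
- a randomized method needs $\Omega(\kappa^{1-\delta})$ evaluations if $0<\delta<1$ and $s\ge400/\delta^2$.

In particular, four unknowns per equation already force deterministic methods to use about $\sqrt\kappa$ evaluations. The hard maps are Lipschitz continuous but not everywhere differentiable, and their dimension is polynomial in $\kappa$.

Section 2 explains and defines the construction. The lower bounds are proved in Sect. 3, in a form that also allows parallel evaluations. Section 4 compares them with known upper bounds, and Sect. 5 concludes.

## 2 Motivation and construction

We first describe the ideas that we borrow. In pointer chasing [12], each piece of information reveals where the next one is stored. Related arguments give lower bounds for parallel convex optimization [3,11]. The difficulty here is that a faint piece of information must switch on a large change elsewhere, without spoiling monotonicity, sparsity or conditioning.

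For this purpose we use the homogenization of Andersen and Ye [2],

$$(y,t)\longmapsto\big(tG(y/t),\,-y^TG(y/t)\big),\qquad t>0 .$$

It is monotone when $G$ is, and its value is always orthogonal to its argument. Our system will describe a unit flow through a layered graph in which every vertex has two outgoing edges. Flow through a vertex excites many homogenized blocks along one ray. By orthogonality this costs nothing, while a small perturbation near that ray selects the outgoing edge.

Fix integers $d\ge3$, $r\ge1$ and $N\ge1$, and powers of two $q=2^k$, $J\le q$ and $K\le q^r$. Put

$$m=(r+1)k,\qquad \rho=\tfrac14K^{-1/(d-1)},\qquad g=\rho^2/16,\qquad \beta=2/J .$$

**Cone blocks.** Choose $\alpha_1,\dots,\alpha_K\in\mathbb R^{d-1}$ with norms at most $1/2$ and mutual distances greater than $2\rho$. They exist because, by comparison of volumes, a maximal such set has at least $(4\rho)^{-(d-1)}=K$ points. Choose unit vectors $e_c\perp\alpha_c$.

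For a *table* $\tau\in\{-1,0,1\}^K$, define

$$f_\tau(v)=\sum_{c=1}^K\tau_c\,(\rho-\|v-\alpha_c\|)_+\,e_c,\qquad h(y,t)=\min_{\|v\|\le1}\{t\|v\|^2-2v^Ty\}.$$

The cone block is the map on $\mathbb R^{d-1}\times\mathbb R$ given by

$$\varphi_\tau(y,t)=\big(y,h(y,t)\big)+\big(tf_\tau(y/t),\,-y^Tf_\tau(y/t)\big), \tag{2.1}$$

where the second term is zero for $t\le0$. We say that $(y,t)$ *touches cell $c$* if $t>0$ and $\|y/t-\alpha_c\|\le\rho$. A point touches at most one cell, and the value (2.1) depends on $\tau$ only through the entry of that cell. For $\sigma=\pm1$, set

$$p(c,\sigma)=\big(\alpha_c-\sigma\rho e_c/4,\ 1\big)\in\mathbb R^d .$$

These vectors have Euclidean norm at most $\sqrt2$ and $1$-norm at most $d$.

**Scalar blocks.** Let $\omega$ be the indicator function of $[0,\infty)$ or a positive multiple of $|\cdot|$. As in projective splitting [6], we pair a scalar unknown $x$ with a companion $w$ and use the map

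$$S_\omega(x,w)=(x+w-\xi,\ \xi-x),\qquad \xi=\operatorname{prox}_\omega(x+w). \tag{2.2}$$

If $w\in\partial\omega(x)$, then $S_\omega(x,w)=(w,0)$.

**Labels and nodes.** A *label* is a word $a\in\{\pm1\}^m$. The label $a\cdot\sigma$ is obtained by deleting the first letter of $a$ and appending $\sigma$. Let $\mathbb F$ be the field with $q$ elements, and identify the labels with $\mathbb F^{r+1}$ by any bijection. Fix $\mathcal J\subseteq\mathbb F$ with $|\mathcal J|=J$.

The *nodes of level* $\ell=0,\dots,r$ are the elements of $\mathcal J^\ell\times\mathbb F^{r+1-\ell}$, so the nodes of level 0 are the labels. A node $(\mathbf j;u_1,\dots,u_t)$ with $t\ge2$ has the $J$ children

$$(\mathbf j,j;\ u_1,\dots,u_{t-2},\ u_{t-1}+ju_t),\qquad j\in\mathcal J .$$

Every child has $q$ parents, and two distinct nodes have at most one child in common.

Give each label a class $c(a)\in\{1,\dots,K\}$ that depends only on its last $r$ field coordinates and takes each value equally often. A cone block will be placed at every node of level $r$. The *cells of $a$* are the cells with index $c(a)$ in the blocks at the $J^r$ descendants of $a$ on that level.

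For fixed $\mathbf j\in\mathcal J^r$, the last entry of the descendant is the first coordinate of $a$ plus a function of the other coordinates. This has two consequences:

- **(C1)** For a uniformly random label, its cell with prefix $\mathbf j$ is uniform among the $qK$ cells with that prefix.
- **(C2)** If $K=q^r$, every cell belongs to exactly one label.

**Sparse factorization.** Consider vectors with one entry in $\mathbb R^d$ per node. Let $P_\ell$ map level $\ell-1$ to level $\ell$ by assigning to each node $J^{-1/2}$ times the sum of the entries at its parents. It is a direct sum of copies of the finite Radon transform

$$(Py)(j,u)=J^{-1/2}\sum_{u_1+ju_2=u}y(u_1,u_2).$$

Let $W=q^{-1/2}\big((-1)^{\operatorname{Tr}(uv)}\big)_{u,v\in\mathbb F}$ be the Walsh–Hadamard matrix, and put $\hat y=(W\otimes W)y$. Direct substitution gives the projection-slice identity

$$((I\otimes W)Py)(j,v)=(q/J)^{1/2}\,\hat y(v,jv).$$

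Hence $P=(I\otimes W)\,E\,D\,(W\otimes W)$, with $D$ and $E$ as follows.

- The diagonal matrix $D$ has entry $q^{1/2}$ at $(0,0)$, entry $(q/J)^{1/2}$ at each $(v,jv)$ with $v\ne0$ and $j\in\mathcal J$, and zeros elsewhere.
- The matrix $E$ moves coordinate $(v,jv)$ to $(j,v)$ for $v\neq0$, and copies coordinate $(0,0)$ to every $(j,0)$ with weight $J^{-1/2}$. It has norm 1 and is isometric on the range of $D$.

Write $W$ as a product of $k$ orthogonal butterfly matrices. Write $E$ as a selection followed by $\log_2J$ isometric doubling steps, and write $D=(D^{1/k})^k$. This gives $P_\ell=M_t\cdots M_1$ with $t\le6k$. Each factor has at most two nonzero entries in every row and column, all of modulus at most 2.

All factors other than $D^{1/k}$ have norm 1, and the nonzero entries of $D$ are at least 1. Therefore every partial product satisfies

$$\|M_l\cdots M_1y\|\le\max\{\|y\|,\|P_\ell y\|\},\qquad \|M_l^T\cdots M_t^T\pi\|\le\max\{\|\pi\|,\|P_\ell^T\pi\|\}. \tag{2.3}$$

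We can now assemble the system. Only the tables are hidden from the method.

**Construction 1**

*Step 1.* For each stage $i=1,\dots,N$, introduce edge unknowns $\lambda^i_{a,\sigma}$, and put $\lambda^0=0$. Let $a_1=(1,\dots,1)\in\{\pm1\}^m$. Impose the balance constraints

$$\sum_{a'\cdot\sigma=a}\lambda^{i-1}_{a',\sigma}-\sum_\sigma\lambda^i_{a,\sigma}=\begin{cases}-1,&(i,a)=(1,a_1),\\0,&\text{otherwise.}\end{cases} \tag{2.4}$$

*Step 2.* For each stage, introduce vectors $y^0,\dots,y^r$ on the levels $0,\dots,r$, subject to

$$\sum_\sigma\lambda^i_{a,\sigma}\,p(c(a),\sigma)-y^0_a=0,\qquad P_\ell y^{\ell-1}-y^\ell=0. \tag{2.5}$$

Replace each constraint containing $P_\ell$ by constraints of the form $M_l\,y_{\rm old}-y_{\rm new}=0$, with new intermediate vectors. Write all the constraints as $Bx=b$.

*Step 3.* Attach to each edge unknown a scalar block whose $\omega$ is the indicator of $[0,\infty)$. For $\ell<r$, attach to each coordinate of $y^\ell$ a scalar block with $\omega=\beta J^{-\ell/2}|\cdot|$. Attach to each node of $y^r$ a cone block with its own table. Let $\Phi$ be the direct sum of these blocks, extended by zero on the other unknowns. With multipliers $\pi$ and $z=(x,w,\pi)$, define

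$$F_0(z)=\Phi(z)+(B^T\pi,\ 0,\ b-Bx)=\Phi(z)+Az+\bar b .$$

The matrix $A$ is skew-symmetric. It has at most $d+2$ nonzero entries per row, each of modulus at most 2.

*Step 4.* For each coordinate $u$ of $z$, choose a list $v_1,\dots,v_t$ of at most $\Delta$ distinct coordinates that includes all $v$ with $A_{uv}\ne0$. We require that $v$ is listed for $u$ exactly when $u$ is listed for $v$. Unless stated otherwise, only nonzero entries are listed and $\Delta=d+2$.

Put $z_{u,0}=z_u$, and introduce copies $z_{u,l}$ and links $\psi_{u,l}$ for $1\le l\le t$. Put $\psi_{u,t+1}=0$, and let $l'$ be the position of $u$ in the list of $v_l$. Define $F_1$ by the following components:

$$\begin{aligned}
&\text{at }z_{u,0}:&&\Phi_u(z)+\bar b_u+\psi_{u,1},\\
&\text{at }z_{u,l}:&&A_{uv_l}z_{v_l,l'}-\psi_{u,l}+\psi_{u,l+1},\\
&\text{at }\psi_{u,l}:&&z_{u,l}-z_{u,l-1}.
\end{aligned} \tag{2.6}$$

*Step 5.* Set $F=F_1+\mu I$.

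## 3 Lower bounds for the constructed systems

The analysis uses the following conditions on the parameters and the tables.

**Assumption 3.1**

A1. $J\ge128Nrd/\rho^2$.

A2. $R^2=C_0\Delta d^3rNkq/J$ and $\mu=g/(4R^2)$, where $C_0\ge1$ is the absolute constant fixed in Lemma 3.4.

A3. There are signs $\sigma_1,\dots,\sigma_N$ with the following property, where $a_{i+1}=a_i\cdot\sigma_i$. At stage $i$, every cell of $a_i$ has table entry $0$ or $\sigma_i$, and at least half of these cells have entry $\sigma_i$.

We call $(a_i,\sigma_i)$ the *true edge* of stage $i$, and $(a_i,-\sigma_i)$ its *sibling*. Note that A1 gives

$$(N+1)r\beta d\le g/2. \tag{3.1}$$

**Lemma 3.2** *All the blocks are monotone and 5-Lipschitz. Under A2, for every choice of tables, $F$ is $(d+1)$-sparse, satisfies (1.2) with $L=10$, and has $\|F(0)\|=1$. Its graph can be chosen independently of the tables.*

*Proof* We treat the two kinds of block separately.

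**Case I** Consider a scalar block, and put $u=x+w-\xi\in\partial\omega(\xi)$. For two arguments,

$$\big(S_\omega(x,w)-S_\omega(x',w')\big)^T(x-x',w-w')=(u-u')(\xi-\xi')+\big((x-\xi)-(x'-\xi')\big)^2. \tag{3.2}$$

Both terms are nonnegative. The proximal map has slopes in $[0,1]$, so $S_\omega$ is 2-Lipschitz.

**Case II** Consider a cone block. It is continuous, and it is locally Lipschitz away from the origin, so it suffices to examine its derivative almost everywhere. Let $(\eta,\vartheta)$ be a unit increment, let $v$ be the minimizer defining $h(y,t)$, and put $\zeta=\eta-\vartheta v$.

The first term of (2.1) has derivative $(\eta,\ \|v\|^2\vartheta-2v^T\eta)$. Its norm is at most $\sqrt6$, and its inner product with the increment is $\|\zeta\|^2$.

On the support of the second term we have $v=y/t$ and $\|v\|\le3/4$. Put $f=f_\tau(v)$ and $H=f_\tau'(v)$, so that $\|f\|\le1/4$ and $\|H\|\le1$. The second term has derivative

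$$(H\zeta+\vartheta f,\ -\eta^Tf-v^TH\zeta).$$

Both components have norm at most $3/2$, and the inner product with the increment is $\zeta^TH\zeta\ge-\|\zeta\|^2$. Hence $\varphi_\tau$ is monotone, with Lipschitz constant at most $\sqrt6+3/\sqrt2<5$.

The linear part of (2.6) is skew-symmetric with absolute row sums at most 4, so its norm is at most 4. Since $\mu\le1$, (1.2) holds with $L=10$. An unknown in a cone block is coupled to the other $d-1$ unknowns of that block and to one link. Every other unknown has at most three neighbours. Finally, all blocks vanish at the origin and $\|b\|=1$. □

**Lemma 3.3** *Let $\tau_c=t\sigma$ with $t\in\{0,1\}$, and put $u=\varphi_\tau(p(c,\sigma))$. Then*

$$\|u\|_\infty\le1,\qquad u^Tp(c,\sigma)=0,\qquad u^Tp(c,-\sigma)=(3t-1)\rho^2/8 .$$

*Proof* Let $v=\alpha_c-\sigma\rho e_c/4$. Since $h(v,1)=-\|v\|^2$, we have $u=(G,-v^TG)$, where

$$G=v+f_\tau(v)=\alpha_c+(3t-1)\sigma\rho e_c/4 .$$

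The first claim follows from $\|G\|,\|v\|\le1$. The other two follow from $u^T(v',1)=G^T(v'-v)$ and $e_c\perp\alpha_c$. □

The next lemma is the main step. The system has at least $Nq^{r+1}$ unknowns, yet $F_1$ has a zero of small norm.

**Lemma 3.4** *Suppose that Assumption 3.1 holds, with $C_0$ a sufficiently large absolute constant. Then $F_1$ has a zero $z^\circ$ with $\|z^\circ\|\le R$ at which every sibling has edge unknown $0$ and companion at most $-g/2$.*

*Proof* We first construct a zero of $F_0$. Put unit flow on the true edges and zero flow elsewhere. Then (2.4) holds, and (2.5) determines the rest of $x$.

Fix a stage $i$ and write $p=p(c(a_i),\sigma_i)$. Call $a_i$ and its descendants *active*. There is one active node for each prefix. The vector $y^\ell$ equals $J^{-\ell/2}p$ at the active nodes and vanishes elsewhere, so $\|y^\ell\|^2\le2$.

Let $\pi^\ell$ be the multiplier of the constraint defining $y^\ell$, and let $w^\ell$ be the vector of companions of $y^\ell$. We shall choose every companion in the subdifferential of its $\omega$. The equations at the intermediate vectors then determine the intermediate multipliers, and the equations at $y^0,\dots,y^r$ become

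$$\pi^r=\Phi(y^r),\qquad \pi^{\ell}=w^{\ell}+P_{\ell+1}^T\pi^{\ell+1}\quad(\ell<r). \tag{3.3}$$

Write $\pi^\ell=J^{-\ell/2}U^\ell$. We show by downward induction that (3.3) can be solved with $U^\ell$ supported on the active nodes and

$$\|U^\ell\|_\infty\le1+(r-\ell)\beta\le2 .$$

For $\ell=r$, this follows from Lemma 3.3 and the positive homogeneity of $\varphi_\tau$. For $\ell<r$, the entry of $V=J^{\ell/2}P_{\ell+1}^T\pi^{\ell+1}$ at a node $\nu$ is the average of $U^{\ell+1}$ over the children of $\nu$.

**Case I** The node $\nu$ is inactive. It has at most one active child, so $\|V_\nu\|_\infty\le2/J=\beta$. Since $y^\ell_\nu=0$, the choice $w^\ell_\nu=-J^{-\ell/2}V_\nu$ is admissible. It gives $U^\ell_\nu=0$.

**Case II** The node $\nu$ is active. Take $w^\ell_\nu=\beta J^{-\ell/2}\operatorname{sign}p$. Then $U^\ell_\nu=V_\nu+\beta\operatorname{sign}p$.

This completes the induction. For each prefix, at most $Jq$ inactive nodes have an active child. Consequently,

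$$\|\pi^\ell\|^2\le4d,\qquad \|P_{\ell+1}^T\pi^{\ell+1}\|^2\le4d+Jq\cdot\frac{4d}{J^2}\le\frac{8dq}{J}. \tag{3.4}$$

The vector $\pi^0$ is supported on $a_i$. There it equals $\bar u+r\beta\operatorname{sign}p$, where $\bar u$ is the average of $\varphi_\tau(p)$ over the active cone blocks. Define the cost of an edge $(a,\sigma)$ to be $p(c(a),\sigma)^T\pi^0_a$. By Lemma 3.3 and A3:

- the true edge has cost $\gamma_i=r\beta\|p\|_1\in[0,r\beta d]$;
- its sibling has cost in $[\,g-r\beta d,\ 1\,]$;
- all other edges have cost zero.

Let $\theta^i_a$ be the multiplier of (2.4), with $\theta^{N+1}=0$. Set $\theta^i_{a_i}=\sum_{i'\ge i}\gamma_{i'}$ and $\theta^i_a=0$ for $a\ne a_i$. The equation at an edge prescribes its companion:

$$w^i_{a,\sigma}=-\text{cost}+\theta^i_a-\theta^{i+1}_{a\cdot\sigma}.$$

This is zero on the true edge, and it is at most $-g/2$ on the sibling by (3.1). On the other edge entering $a_{i+1}$ it equals $-\theta^{i+1}_{a_{i+1}}\le0$, and on all remaining edges it is zero. All these values are admissible, so we have a zero $z$ of $F_0$.

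Each stage contains $O(rk)$ vectors. By (2.3), (3.3) and (3.4), each of them has squared norm $O(dq/J)$. Hence $\|z\|^2=O(drNkq/J)$.

To obtain a zero of $F_1$, set $z_{u,l}=z_u$ and $\psi_{u,l}=\sum_{j\ge l}A_{uv_j}z_{v_j}$. This multiplies the squared norm by at most $1+\Delta+4\Delta(d+2)^2$. The bound $\|z^\circ\|\le R$ follows for a suitable absolute $C_0$. □

Any vector $\hat x$ defines a *guess* for each stage $i$ and label $a$. The guess is the sign $\sigma$ for which the coordinate $\lambda^i_{a,\sigma}$ of $\hat x$ is larger, with ties resolved as $+1$. We say that $\hat x$ *errs* at stage $i$ if its guess for $a_i$ differs from $\sigma_i$.

**Lemma 3.5** *Under Assumption 3.1, the zero $x^*$ of $F$ satisfies $\|x^*\|\le R$. If $\hat x$ errs at $N/8$ or more stages, then*

$$\|\hat x-x^*\|\ge\sqrt N/8,\qquad \|F(\hat x)\|>\|F(0)\|/\kappa, \tag{3.5}$$

*where $\kappa=10/\mu=640R^2/\rho^2$.*

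*Proof* Since $F_1(x^*)=-\mu x^*$ and $F_1(z^\circ)=0$,

$$0\le(F_1(x^*)-F_1(z^\circ))^T(x^*-z^\circ)=\mu\,(x^*)^T(z^\circ-x^*)\le\mu R^2/4=g/16. \tag{3.6}$$

In particular, $\|x^*\|\le R$. From now on, all unknowns are evaluated at $x^*$.

For an edge $e$, let $\xi_e=(\lambda_e+w_e)_+$. The inner product in (3.6) is a sum of nonnegative contributions from the blocks. By (3.2), a sibling $e$ contributes at least $-w_e^\circ\xi_e\ge g\xi_e/2$. Hence

$$\sum_{\text{siblings }e}\xi_e\le1/8 .$$

The equation at the companion gives $\lambda_e=\xi_e+\mu w_e$. Over any set of at most $2N$ edges, the terms $\mu|w_e|$ sum to at most $\mu\sqrt{2N}R\le\mu R^2$.

Let $\epsilon_i$ be the violation of (2.4) at $(i,a_i)$. Add the equations of $F$ at the corresponding multiplier and at its copies, so that its links cancel. Then use $z_{u,l}-z_{u,l-1}=-\mu\psi_{u,l}$ to replace the copies of the at most four edge unknowns by their originals. This bounds $|\epsilon_i|$ by $\mu$ times a sum of the moduli of at most $6\Delta$ coordinates of $x^*$. Each coordinate occurs for at most two values of $i$, so

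$$\sum_i|\epsilon_i|\le2\mu\sqrt{6\Delta N}\,R\le\mu R^2 .$$

Now sum (2.4) along the path $a_1,\dots,a_i$. Apart from true edges, the sum contains one sibling and at most one other incoming edge per stage. Since all $\xi_e\ge0$ and $\mu R^2=g/4\le2^{-10}$, we obtain

$$\lambda^i_{a_i,\sigma_i}\ge1-\tfrac18-2\mu R^2\ge\tfrac34,\qquad \lambda^i_{a_i,-\sigma_i}\le\tfrac18+\mu R^2\le\tfrac14 .$$

Each stage at which $\hat x$ errs therefore contributes at least $1/8$ to $\|\hat x-x^*\|^2$. This proves the first inequality in (3.5). The second follows from $\|F(\hat x)\|\ge\mu/8>1/\kappa$. □

A *$(T,Q)$-method* works in $T$ rounds. In each round it evaluates $F$ at $Q$ arbitrary points, chosen from the answers of the earlier rounds. It then returns an arbitrary vector $\hat x$. It knows $n,L,\mu,R$ and the graph, and its other computations are unrestricted. Ordinary sequential methods have $Q=1$.

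In both theorems we take $N=2mT$ and divide the stages into $2T$ consecutive *groups* of length $m$. The signs of group $t$ form a word $\Sigma_t$, and we put $\Sigma_0=a_1$. Each label $a_i$ consists of the preceding $m$ signs, so the labels in group $t$ depend only on $\Sigma_{t-1}$ and $\Sigma_t$. For a fixed $\hat x$ and uniformly random signs, the errors at successive stages are independent events of probability $1/2$.

**Theorem 3.6** *There is an absolute constant $C$ with the following property. Let $s\ge4$ and $T,Q\ge1$ be integers, and put $\Lambda=\log(2sTQ)$. There is a finite family of $s$-sparse maps satisfying (1.2), with a common graph and common $n,L,\mu,R$, such that*

$$\kappa\le Cs^4\Lambda^3\,T(TQ)^{2/(s-2)},\qquad n\le Cs^4\Lambda^6\,T(TQ)^{2s/(s-2)} .$$

*For every deterministic $(T,Q)$-method, some member of the family gives*

$$\|\hat x-x^*\|\ge\frac{R}{Cs^2\Lambda^{1/2}},\qquad \|F(\hat x)\|>\frac{\|F(0)\|}{\kappa}.$$

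*Proof* Take $d=s-1$ and $r=1$. Let $J=q=2^k$, where $k$ is the least positive integer with

$$2^k\ge2^{20}k^2d\,(TQ)^{s/(s-2)} .$$

Then $20\le k=O(\Lambda)$, $m=2k$ and $N=4kT$. Let $K$ be the least power of two with $K\ge32mTQ$. We have $K\le128kTQ\le q$ and

$$128Nd/\rho^2=8192\,kTd\,K^{2/(d-1)}\le2^{20}k^2d\,T(TQ)^{2/(s-2)}\le J .$$

Thus A1 holds. Define $R$ and $\mu$ by A2, so that $R^2=O(s^4Nk)$. The family consists of all choices of tables that satisfy A3. The bounds on $\kappa$ and $n$ follow from $\kappa=640R^2/\rho^2$ and $n=O(d^2Nkq^2)$.

We build the tables while the method runs. A cell in group $t$ is *exposed* if it is touched in a round before round $t$. A label is *safe* at a stage if at most half of its cells at that stage are exposed.

Each cone block has at most $TQ$ exposed cells. By (C1) and Markov's inequality, a uniformly random label is unsafe with probability at most $2TQ/K\le1/(16m)$.

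Call a pair $(\Sigma_t,\Sigma_{t+1})$ *good* if all the resulting labels in group $t+1$ are safe. Call $\Sigma_t$ *extendable* if at least $3/4$ of the words $\Sigma_{t+1}$ form a good pair with it. These notions are determined as soon as the points of round $t$ have been submitted. At least $15/16$ of all pairs are good, so at least $3/4$ of all words are extendable. The word $\Sigma_0$ is extendable, because group 1 has no exposed cells.

We choose $\Sigma_1,\Sigma_2,\dots$ in turn.

**Case I** Let $t\le T$. After seeing the points of round $t$, choose an extendable $\Sigma_t$ such that $(\Sigma_{t-1},\Sigma_t)$ is good. At least half of all words qualify. At each stage $i$ of group $t$, put $\sigma_i$ in the unexposed cells of $a_i$ and $0$ in all other cells.

Answer the round using the tables of groups $1,\dots,t$, and zero entries for the later groups. A cell of a later group that is touched now is exposed, so its entry will indeed be zero.

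**Case II** Let $t>T$. The output $\hat x$ is now fixed. Choose $\Sigma_t$ and the tables as in Case I, omitting extendability for the last group. Require in addition that $\hat x$ errs at $m/4$ or more stages of the group. By Hoeffding's inequality, this excludes at most a fraction $e^{-m/8}<1/2$ of all words. A choice therefore exists.

The final tables agree with every answer and satisfy A3. The output errs at $Tm/4=N/8$ or more stages. Lemma 3.5 and $R^2=O(s^4Nk)$ complete the proof. □

The adversary above puts its information in cells that the method has not examined, which requires the method to be deterministic. Against randomized methods we use several levels of nodes, so that there are far more labels than cone blocks.

**Theorem 3.7** *Let $0<\delta<1$ and $s\ge400/\delta^2$. There is a constant $C$, depending only on $\delta$, with the following property. For all integers $T,Q\ge1$, there is a finite family of $s$-sparse maps satisfying (1.2), with a common graph and common $n,L,\mu,R$, such that*

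$$\kappa\le C\,T(TQ)^\delta,\qquad n\le C(TQ)^C .$$

*For every randomized $(T,Q)$-method, some member of the family gives, with probability at least $9/10$,*

$$\|\hat x-x^*\|\ge\frac{R}{C(TQ)^{\delta}},\qquad \|F(\hat x)\|>\frac{\|F(0)\|}{\kappa}.$$

*Proof* Put

$$Z=TQ,\qquad \gamma=\delta/18,\qquad r=\lceil8/\delta\rceil,\qquad d=1+\lceil2r/\gamma\rceil .$$

Then $d+1\le400/\delta^2$. Let $q$ be the least power of two with $q\ge C_1TZ^{\delta/2}$, where $C_1\ge2$ is chosen below. Take $K=q^r$, so that $\rho^{-2}\le16q^\gamma$. Let $J$ be the least power of two satisfying A1.

With constants depending only on $\delta$, we have $k=O(q^\gamma)$, $N=O(Tq^\gamma)$ and $J=O(Tq^{2\gamma})$. Hence

$$J\,(20TNQ)^{1/r}=O\big(Tq^{3\gamma}Z^{\delta/4}\big).$$

Since $TZ^{\delta/2}\le Z^{3/2}$, we also have $q^{1-3\gamma}\ge C_1^{5/6}TZ^{\delta/4}$. A sufficiently large $C_1=C_1(\delta)$ therefore gives $J\le q$ and

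$$TNQ\,(J/q)^r\le1/20. \tag{3.7}$$

Define $R$ and $\mu$ by A2. By A1,

$$R^2\le\kappa=640R^2/\rho^2=O(kq)=O(TZ^\delta).$$

Also, $n=O(Nkq^{r+1})$ is polynomial in $Z$.

Choose all the signs independently and uniformly. At stage $i$, put $\sigma_i$ in every cell of $a_i$ and $0$ elsewhere, so that A3 holds. By averaging over the random choices of the method, it suffices to prove the claim for a deterministic method under this distribution.

Consider the modified run in which round $t$ is answered with the tables of all groups after $t$ replaced by zero. The points of round $t$ then depend only on $\Sigma_1,\dots,\Sigma_{t-1}$. Each label in a group after $t$ is uniform and independent of these words.

A stage has $J^rq$ cone blocks and $q^{r+1}$ labels. By (C2), round $t$ touches a cell of such a label with probability at most $Q(J/q)^r$. By (3.7), the modified run therefore agrees with the true run with probability at least $19/20$.

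The output of the modified run is independent of the last $N/2$ signs. By Hoeffding's inequality, it errs at fewer than $N/8$ stages with probability at most $e^{-N/16}$. This is less than $1/20$, since $r\ge8$ and $k\ge7$.

Thus (3.5) holds with probability at least $9/10$. The claim follows from $N\ge T$ and $R^2=O(TZ^\delta)$. □

**Remark 3.8** Both theorems remain true if an evaluation also returns the Jacobian of $F$ whenever it exists. A cone block is never differentiable at its origin. Near any other point, it depends only on the entry of the cell touched by that point.

## 4 Consequences and comparison

We now take $Q=1$. Say that a method *succeeds* at level $\kappa$ if

$$\|\hat x-x^*\|\le R/\kappa\qquad\text{or}\qquad\|F(\hat x)\|\le\|F(0)\|/\kappa. \tag{4.1}$$

**Corollary 4.1** *Consider $s$-sparse systems of arbitrary dimension with condition number at most $\kappa$, and methods that use $T\ge1$ evaluations.*

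*(a) There is an absolute $c>0$ such that, if $s\ge4$ and*

$$T\le\frac{c\,\kappa^{1-2/s}}{s^4\log^3(s\kappa)},$$

*then every deterministic method fails (4.1) on some such system.*

*(b) If $0<\delta<1$, $s\ge400/\delta^2$ and $T\le c_\delta\kappa^{1-\delta}$, then every randomized method fails (4.1) with probability at least $9/10$ on some such system. Here $c_\delta>0$ depends only on $\delta$.*

*Proof* For small enough $c$ and $c_\delta$, the families in Theorems 3.6 and 3.7 have condition number at most $\kappa$. The denominators in their error bounds are then also smaller than $\kappa$. □

Table 1 lists the resulting bounds. The upper bound in the nonlinear rows is that of the extragradient method [15], which makes no use of sparsity.

**Table 1** Worst-case number of evaluations for (4.1)

| Systems | Methods | Lower bound | Upper bound |
|---|---|---|---|
| Affine, $s$-sparse | Deterministic | – | $s^2$ |
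| Nonlinear, $s=4$ | Deterministic | $\Omega(\kappa^{1/2}/\log^3\kappa)$ | $O(\kappa\log\kappa)$ |
| Nonlinear, fixed $s\ge4$ | Deterministic | $\Omega(\kappa^{1-2/s}/\log^3\kappa)$ | $O(\kappa\log\kappa)$ |
| Nonlinear, $s=\lceil\log_2\kappa\rceil$ | Deterministic | $\Omega(\kappa/\log^7\kappa)$ | $O(\kappa\log\kappa)$ |
| Nonlinear, $s\ge400/\delta^2$ | Randomized | $\Omega(\kappa^{1-\delta})$ | $O(\kappa\log\kappa)$ |

The next result concerns the monotone Lipschitz class treated in [9], for which the rate $O(LR/T)$ is attainable without constraints [16].

**Corollary 4.2** *Fix $s\ge4$, and consider monotone, $L$-Lipschitz, $s$-sparse maps of arbitrary dimension with a zero of norm at most $R$. After $T$ evaluations, every deterministic method has worst-case residual*

$$\Omega\big(LR\,T^{-s/(s-2)}\log^{-7/2}(2T)\big).$$

*If $0<\delta<1$ and $s\ge400/\delta^2$, every randomized method has residual $\Omega(LR\,T^{-1-2\delta})$ with probability at least $9/10$ on some such map.*

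*Proof* Combine the two theorems with $\|F(\hat x)\|\ge(L/\kappa)\|\hat x-x^*\|$. Rescale $x$ and $F$ to obtain the prescribed $L$ and $R$. □

A polynomial lower bound also holds for a standard discretization pattern.

**Corollary 4.3** *Consider systems satisfying (1.2) on rectangular two-dimensional grids of arbitrary size, with at most 12 unknowns per grid point and five-point coupling. Every deterministic method needs $\Omega(\kappa^{1/8})$ evaluations in the worst case to reach $\|F(\hat x)\|\le\|F(0)\|/\kappa$.*

*Proof* Use the parameters of Theorem 3.6 with $s=4$ and $Q=1$, but change the lists in Step 4. For each coordinate of $x$, list all the multipliers in a common order. For each multiplier, list all the coordinates of $x$ in a common order that keeps each cone block together. Then $\Delta=O(T^5\Lambda^6)$.

Assign a grid row to each cone block and to each remaining coordinate of $x$. Assign a grid column to each multiplier. Place the original unknowns and their companions on the border. Place each copy and its link where the row and the column concerned meet.

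Every grid point now carries at most 12 unknowns, and (2.6) couples only equal or adjacent grid points. The lemmas and the adversary argument apply with this $\Delta$, and give $\kappa=O(T^7\Lambda^9)=O(T^8)$. □

## 5 Conclusion

A sparse affine system can be solved with a number of evaluations that does not depend on its conditioning. We have shown that this fails for sparse, Lipschitz continuous, strongly monotone systems. Deterministic methods need about $\sqrt\kappa$ evaluations already with four unknowns per equation. As the fixed sparsity bound grows, the exponent in the lower bound tends to 1, for randomized methods as well. No search direction, line search or sparse quasi-Newton update can therefore improve on the extragradient exponent uniformly over these classes.

The results do not determine the exact exponent for a fixed $s$. They also do not cover tridiagonal systems, such as the test problems in [9], or maps with a prescribed Lipschitz bound on the Jacobian.
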